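# BAYESIAN NONPARAMETRIC ESTIMATION FROM SAMPLES WITHOUT TIES: WHICH POSTERIORS ARE POSSIBLE?

Claude

*Autonomous unpublished manuscript*

Suppose that $X_i=\theta+\xi_i$, where the errors are i.i.d. from an unknown $F$ having $0$ as a median, and that $F$ and $\theta$ receive independent priors. For each $n\ge2$ prescribe a symmetric function of the residuals which, for each sample without ties, stays away from $0$ and $\infty$ as $\theta$ moves between the extreme observations. We construct one proper prior on $F$, the same for all $n$ and all priors on $\theta$, whose marginal likelihood on such samples is exactly the prescribed function between the extremes and is arbitrarily small elsewhere. A similar theorem for estimating equations shows that, on samples without ties, empirical likelihood is an exact marginal likelihood wherever it exceeds a prescribed positive threshold. These priors expect ties. Let $\rho_n$ be the prior probability of a new value after $n$ distinct ones. With a flat prior on $\theta$, every equivariant density for $\theta$ on the range of the data can be matched within $(2+o(1))n\rho_n$ in total variation, with $n\rho_n\to0$ as slowly as desired. Neither the condition $n\rho_n\to0$ nor the constant $2$ can be improved.

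## 1. Introduction and summary

Consider observations $X_i=\theta+\xi_i$, $i=1,\dots,n$, whose errors are i.i.d. from a distribution $F$ with median $0$. Doss (1985a) gave $\theta$ an arbitrary prior $\nu$, and gave $F$ the Dirichlet prior with parameter $2a\alpha_0$ conditioned on $F(0)=\frac12$. For a sample without ties his posterior is

$$\nu(d\theta\mid X)\ \propto\ \frac{\prod_{i=1}^n\alpha_0'(X_i-\theta)}{\Gamma(a+k)\,\Gamma(a+n-k)}\,\nu(d\theta),\tag{1.1}$$

where $k$ is the number of observations below $\theta$. Because of the numerator, this posterior can be inconsistent when the true $F$ is continuous; see Doss (1985b), and Diaconis and Freedman (1986) for symmetric errors.

Much later work dispenses with a prior on $F$ and multiplies $\nu$ by a pseudolikelihood. Examples are the substitution likelihood $\binom nk$ of Jeffreys (1961, Section 4.4), empirical likelihood (Owen, 1988; Lazar, 2003), and exponentiated losses (Yu and Moyeed, 2001; Chernozhukov and Hong, 2003; Bissiri, Holmes and Walker, 2016). A recurring question is whether the result is the posterior of any prior on the unknown distribution.

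The answers we know of are negative, asymptotic, or obtained from limits of priors. Monahan and Boos (1992) argued that the substitution likelihood is not a proper likelihood. Lavine (1995), Lazar (2003), Hjort and Walker (2009), Grendár and Judge (2009), and Yang and He (2012) gave large sample justifications of the substitution and empirical likelihoods. The work closest to ours is that of Schennach (2005), who obtained exponentially tilted empirical likelihood from a sequence of priors on mixtures with more and more components. Bornn, Shephard and Solgi (2016) obtained a near relative of Jeffreys' likelihood from a limit of Dirichlet priors.

Formula (1.1) suggests that an exact answer exists. Take $a=1$, and let $\alpha_0'$ be constant on $[-A,A]$. If the sample has range less than $A$, then between the extreme observations (1.1) is precisely Jeffreys' posterior. This is possible because the prior gives ties positive probability. The densities of untied samples of successive sizes then need not be marginals of one another; they need only satisfy the inequality (2.2) below. We show that, within the range of the data, this inequality is the only restriction, and that it is a very weak one.

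The priors are constructed in Section 2. In Section 3 we prove that any sequence of pseudolikelihoods for the median, bounded away from $0$ and $\infty$ on the range of each untied sample, is there the exact marginal likelihood of a single proper prior with full weak support (Theorem 1). For continuous pseudolikelihoods, a prior on smooth densities does the same on samples whose points are not too close together (Theorem 2).

Section 4 determines how strongly a prior must expect ties. Let $\rho_n$ be the probability of a new value after $n$ distinct ones. Under a flat prior on $\theta$, all equivariant densities on the range of the data can be approximated if $n\rho_n\to0$, and some cannot be otherwise (Theorem 3). A Dirichlet prior of total mass $M$ has $n\rho_n\to M$, so it lies just on the far side of this boundary. Theorem 4 is a finite sample inequality for all priors with no atom at the median. It says that the posterior mean square of the sign statistic, averaged over untied samples, is at least $\rho_n$ times its frequentist value.

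Section 5 extends Theorem 1 to models that contain reweighted empirical distributions. This covers empirical likelihood, above any positive threshold, for general estimating equations. It also gives a proper prior whose posterior probabilities for the sign test intervals match their exact coverage to any prescribed order.

Thus, on data without ties, the fact that a procedure is Bayes for some nonparametric prior says almost nothing about it. Two limitations should be kept in mind. Nothing is claimed for tied samples. Also, apart from Theorem 2, the priors we construct live on finitely supported distributions; in the median problem $F$ equals $\frac12$ on an interval around $0$, which Doss's definition of a median allows.

Priors with a random finite number of atoms are familiar. See Hill (1968) for their finite population form, and De Blasi, Lijoi and Prünster (2013) for the role of the probability of a new value in consistency. Freedman (1965) and Owhadi, Scovel and Sullivan (2015) showed in other senses that posteriors can be nearly arbitrary. Their results do not prescribe the posterior as a function of the sample at every sample size.

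## 2. Preliminaries

### 2.1. The setup

Let $\mathscr P^*$ be the set of c.d.f.s with $F(0^-)\le\frac12\le F(0)$, with the weak topology. Let $F\sim\mu$ and $\theta\sim\nu$ be independent. Given $(F,\theta)$, let $\xi_1,\xi_2,\dots$ be i.i.d. $\sim F$, and put $X_i=\theta+\xi_i$ and $X=(X_1,\dots,X_n)$. All sets and functions are Borel.

NOTATION.

N1. A vector is *untied* if its coordinates are distinct. $U_n$ is the set of untied vectors in $\mathbb R^n$. $S_n\subset U_n$ consists of those with no zero coordinate and with coordinates of both signs.

N2. $\|x\|=\max|x_i|$, $r(x)=\max x_i-\min x_i$, and $x-\theta=(x_1-\theta,\dots,x_n-\theta)$. On $S_n$ we have $\|x\|\le r(x)$.

N3. A function on $U_n$ is *invariant* if it is unchanged by permutations of the coordinates and by the shifts $x\mapsto x-\theta$.

For untied $X$, the relation $X-\theta\in S_n$ means that $\theta$ lies between the extreme observations and is not itself an observation.

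Suppose that the restriction of $\int F^n\mu(dF)$ to $U_n$ has a Lebesgue density $m_n$. We call it the *untied density* of $\mu$. On $\mathbb R\times U_n$ the law of $(\theta,X)$ is then $m_n(x-\theta)\,\nu(d\theta)\,dx$, so that

$$\nu(d\theta\mid X)=\frac{m_n(X-\theta)\,\nu(d\theta)}{\int m_n(X-t)\,\nu(dt)},\qquad X\in U_n.\tag{2.1}$$

Where the denominator is positive, every version of the posterior agrees with (2.1) outside a Lebesgue null set. The choice of version is therefore immaterial for data drawn from a density. We also use (2.1) when $\nu$ is Lebesgue measure. In that case the posterior law of $X-\theta$ is the conditional law of $(\xi_1,\dots,\xi_n)$ given the differences $\xi_i-\xi_1$.

Since a subvector of an untied vector is untied,

$$\int m_{n+1}(x,z)\,dz\le m_n(x)\qquad\text{for a.e. }x.\tag{2.2}$$

### 2.2. The priors $\mu_h$

Let $y\in S_N$ have $J_-$ negative and $J_+$ positive coordinates, and put $F_y=\sum w_i\delta_{y_i}$. On each side of $0$ the weights are $\frac12$ times a uniformly distributed point of the simplex, and the two sides are independent. (In Section 4 we use instead the equal weights $1/(2J_\pm)$. This subsection applies to both choices.)

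For a subvector $x$ of $y$, let $p(x\mid y)\le1$ be the expected product of the weights of the points of $x$. It depends only on the numbers of negative and positive coordinates of $x$ and of $y$. Hence there are constants $A_N\ge1$ with $p(y\mid y)\ge1/A_N$ on $S_N$.

Let $h=(h_N)_{N\ge2}$, where $h_N\ge0$ is symmetric and vanishes off $S_N$. Define a measure on $\mathscr P^*$ by

$$\mu_h=\sum_{N\ge2}\int_{S_N}\frac{h_N(y)}{N!\,p(y\mid y)}\,\operatorname{Law}(F_y)\,dy.\tag{2.3}$$

LEMMA 1. *For $n\ge2$ the untied density of $\mu_h$ is $h_n+(Th)_n$, where*

$$(Th)_n(x)=\sum_{N>n}\frac1{(N-n)!}\int_{\mathbb R^{N-n}}h_N(x,z)\,\frac{p(x\mid x,z)}{p(x,z\mid x,z)}\,dz.\tag{2.4}$$

PROOF. An untied sample of size $n$ from $F_y$ is an ordered selection $x$ of $n$ of the $N$ atoms, and it has probability $p(x\mid y)$. There is no such selection if $N<n$. If $N\ge n$ there are $N!/(N-n)!$ of them, and by symmetry they contribute equally after integration over $y$. □

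The next lemma is the usual Neumann series, with attention to positivity.

LEMMA 2. *Let $T$ be the operator given by a nonnegative kernel on a measurable space. Let $g\ge0$ be finite and vanish off a set $E$, and suppose that $Tg\le g/2$ on $E$. Then there is an $h$ with $g/2\le h\le g$ and $h+Th=g$ on $E$.*

PROOF. Put $g^{(0)}=g$ and $g^{(l+1)}=1_ETg^{(l)}$. By induction $g^{(l+1)}\le g^{(l)}/2$. So the alternating series

$$h=\sum_{l\ge0}(-1)^lg^{(l)}\tag{2.5}$$

converges absolutely, and its sum lies between $g-g^{(1)}$ and $g$. By dominated convergence, $1_ETh=\sum(-1)^lg^{(l+1)}=g-h$. □

## 3. The possible posterior distributions of $\theta$

We write a pseudolikelihood as $L_n(X-\theta)$.

ASSUMPTION A. For each $n\ge2$, $L_n$ is a symmetric function on $S_n$, and there is an invariant function $B_n:U_n\to[1,\infty)$ with $1/B_n\le L_n\le B_n$ on $S_n$.

The bounds may depend on the sample in any way, and no relation between different sample sizes is required.

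THEOREM 1. *Assume A, and let $\varepsilon_n$, $n\ge2$, be positive invariant functions. There exist a probability measure $\mu$ whose support is all of $\mathscr P^*$, and functions $e_n$ with*

$$0\le e_n(x)\le\varepsilon_n(x)e^{-\|x\|},\tag{3.1}$$

*such that for every $\nu$ (proper or Lebesgue), every $n\ge2$ and almost every untied $X$,*

$$\nu(d\theta\mid X)\ \propto\ \begin{cases}L_n(X-\theta)\,\nu(d\theta),&X-\theta\in S_n,\\ e_n(X-\theta)\,\nu(d\theta),&\text{otherwise,}\end{cases}\tag{3.2}$$

*with the same constant of proportionality in both cases.*

PROOF. We may assume that $\varepsilon_n\le1/(2B_n)$. An invariant factor in $m_n$ cancels from (2.1), so such factors are at our disposal. Define positive invariant functions $c_2,c_3,\dots$ recursively by

$$c_N(y)=\frac{e^{-2r(y)}}{4^NA_NB_N(y)}\,\min\Big\{1,\ \min_x c_n(x)\varepsilon_n(x)\Big\}.\tag{3.3}$$

Here $x$ runs over the subvectors of $y$ of all lengths $n$ with $2\le n<N$. Put $g_N=c_NL_N$ on $S_N$ and $g_N=0$ elsewhere.

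If $(x,z)\in S_N$, then $2r(x,z)\ge\|x\|+\|z\|$. Hence, for $x\in U_n$ and $N>n$,

$$A_Ng_N(x,z)\le4^{-N}e^{-\|x\|}e^{-\|z\|}\min\{1,\ c_n(x)\varepsilon_n(x)\}.\tag{3.4}$$

The ratio in (2.4) is at most $A_N$, and $\int_{\mathbb R^d}e^{-\|z\|}dz=2^dd!$. It follows that

$$(Tg)_n(x)\le c_n(x)\varepsilon_n(x)e^{-\|x\|},\qquad x\in U_n.\tag{3.5}$$

On $S_n$ the right side is at most $c_n/(2B_n)\le g_n/2$.

Apply Lemma 2 on the disjoint union of the $U_n$, with $E$ the union of the $S_n$. We obtain symmetric functions $h_n$ such that $g_n/2\le h_n\le g_n$ and

$$h_n+(Th)_n=c_nL_n\quad\text{on }S_n,\qquad\text{for all }n\ge2.\tag{3.6}$$

Off $S_n$ we have $h_n=0$. By (3.5), the function $e_n=(Th)_n/c_n$ satisfies (3.1).

The total mass of $\mu_h$ is positive. Since $A_Ng_N(y)\le4^{-N}e^{-\|y\|}$, it is at most $\sum2^{-N}$. Let $\mu$ be $\mu_h$ divided by its mass. By Lemma 1, $m_n$ is a constant multiple of $h_n+(Th)_n$.

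Because $h_N>0$ on $S_N$ for all $N$, $m_n$ is positive at every untied vector with no zero coordinate. So the denominator in (2.1) is positive for almost every $X$. It is finite by A and (3.1). This proves (3.2).

Finally, each member of $\mathscr P^*$ is a weak limit of finitely supported distributions with mass $\frac12$ on each open half-line. Every neighborhood of such a distribution has positive $\mu$-measure, because $h_N>0$ on $S_N$ and the weights have full support. □

Assumption A holds for the following, where $k$ is the number of observations below $\theta$:

- Jeffreys' likelihood $\binom nk$;
- the empirical likelihood $k^{-k}(n-k)^{-(n-k)}$;
- Doss's likelihood in (1.1) with its numerator deleted;
- $\exp(-\omega_n\sum|X_i-\theta|)$, for any learning rates $\omega_n$.

If $\nu$ is Lebesgue measure and $\varepsilon_n=\eta_nr/(2B_n)$ for constants $\eta_n>0$, the posterior mass outside the range of the data is at most $\eta_n$, uniformly in the sample. This mass cannot be made zero. Indeed, by (2.2), $m_n>0$ a.e. as soon as $m_{n+1}>0$ on $S_{n+1}$.

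The same method gives a complete characterization when A is dropped.

PROPOSITION. *Let $L_n:S_n\to[0,\infty)$, $n\ge2$, be symmetric. The following are equivalent.*

*(i) Some prior has untied densities with $m_n=c_nL_n$ a.e. on $S_n$ for all $n\ge2$, where the $c_n$ are positive and invariant.*

*(ii) There are positive invariant $b_n$ such that $\int_{S_2}b_2L_2<\infty$ and, for all $n\ge2$,*

$$\int(b_{n+1}L_{n+1})(x,z)\,dz\le(b_nL_n)(x)\qquad\text{for a.e. }x\in S_n.$$

PROOF. That (i) implies (ii) follows from (2.2).

Assume (ii). Put $g_N=t_Nb_NL_N$ on $S_N$, where $t_2>0$ and $t_N=t_{N-1}/(4A_N)$. Iterating (ii) gives, a.e. on $S_n$,

$$(Tg)_n\le b_nL_n\sum_{N>n}t_NA_N\le g_n/3.$$

Since $T$ takes null functions to null functions, Lemma 2 applies almost everywhere and yields $h$.

Each vector in $S_N$ has a pair of coordinates forming a point of $S_2$, so $\int b_NL_N\le N^2\int b_2L_2$. Hence $\mu_h$ has mass at most $1$ if $t_2$ is small. Put the remaining mass on $F=\delta_0$, which produces no untied samples. □

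**Priors on smooth densities.** Theorem 1 is not an artifact of the lack of a dominating measure, since near ties serve as well as ties. Fix $\eta>0$ and put $\ell_n=\eta/[n(n+1)]^2$. Call $x\in U_n$ *resolved* if its coordinates are more than $\ell_n$ apart and, for each $N$ with $2\le N<n$, they cannot be covered by $N$ intervals of length $\ell_N$. This property is unchanged by shifts.

THEOREM 2. *In Theorem 1 suppose also that $L_n$, $B_n$ and $\varepsilon_n$ are continuous. There is a prior on $C^\infty$ densities with median $0$ for which Bayes' formula gives (3.2) at every resolved sample, for all $n\ge2$ and all $\nu$, whenever (3.2) can be normalized. If the observations are i.i.d. from any density $f_0$, then with probability at least $1-\eta\int f_0^2$ the sample is resolved for all $n$ simultaneously.*

PROOF. We first show that $h_n$ is continuous on the open set $S_n$. The function $g_n$ is continuous there and bounded by $1$, and the ratio in (2.4) is locally constant. By (3.4) and dominated convergence, every term of (2.5) is continuous on $S_n$. The series converges uniformly.

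Next we decompose $h_N$ on $V=\{y\in S_N:y_1<\dots<y_N\}$. Let $u$ be positive and continuous on $V$, and let $C\subset V$ be compact. Take a partition of unity $\{\chi_j\}$ on $\mathbb R^N$ made of products of $C^\infty$ functions of one variable, supported on the cubes of a fine overlapping grid. Keep the finitely many $\chi_j$ whose cubes meet $C$. If the grid is fine enough, these cubes lie in $V$, have sides at most $\ell_N$, and satisfy $\max u\le2\min u$. Let $u_j$ be the minimum of $u$ on the $j$th cube. Then $v=\frac12\sum u_j\chi_j$ satisfies $v\le u/2$ on $V$ and $v\ge u/4$ on $C$.

Start with $u=h_N$, replace $u$ by $u-v$, and repeat along compact sets increasing to $V$. The remainder tends to $0$ pointwise. After symmetrizing we get

$$h_N(y)=\sum_l a_l\sum_\sigma\prod_{i=1}^N\phi_{l,\sigma(i)}(y_i),\qquad y\in\mathbb R^N.\tag{3.7}$$

Here $a_l>0$ and $\sigma$ runs over permutations. For each $l$, the $\phi_{l,i}$ are $C^\infty$ probability densities on disjoint intervals of length at most $\ell_N$, none containing $0$.

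Let $p_l$ be the value of $p(y\mid y)$ on the product of these intervals. Give the pair $(N,l)$ mass $a_l/p_l$, and associate with it the random density $f=\sum_iw_i\phi_{l,i}$, with the weights of Section 2.2. This density has median $0$. By (3.7), the total mass assigned is that of $\mu_h$, and we normalize in the same way.

Let $x\in U_n$ be resolved. If $N<n$, then $\prod f(x_i)=0$. If $N\ge n$, no two coordinates of $x$ lie in the same interval, so

$$E\prod_{i=1}^nf(x_i)=\sum_\tau E\Big(\prod_{i=1}^nw_{\tau(i)}\Big)\prod_{i=1}^n\phi_{l,\tau(i)}(x_i),$$

where $\tau$ runs over injections of $\{1,\dots,n\}$ into $\{1,\dots,N\}$. Each injection extends to $(N-n)!$ permutations. Multiply by $a_l/p_l$, sum over $l$ and $N$, and compare with (2.4) and (3.7). The result is $h_n(x)+(Th)_n(x)$. Thus the marginal density agrees with the $m_n$ of Theorem 1 at $x$ and at all its shifts.

For the last assertion, it suffices that for each $n\ge2$ the first $n+1$ observations be more than $\ell_n$ apart. Since $P\{|X_1-X_2|\le\ell\}\le2\ell\int f_0^2$, this fails with probability at most $\sum n(n+1)\ell_n\int f_0^2\le\eta\int f_0^2$. □

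## 4. The role of the probability of a tie

Let $D_n$ be the event that $\xi_1,\dots,\xi_n$ are distinct. We consider priors for which $q_n=P(D_n)$ is positive, and write $P_n$ and $E_n$ for probability and expectation given $D_n$. Put

$$\rho_n=q_{n+1}/q_n,\qquad\kappa_n=n\rho_n.$$

If $R_n=1-\sum_{i\le n}F\{\xi_i\}$, then on $D_n$

$$P(D_{n+1}\mid F,\xi_1,\dots,\xi_n)=R_n,\qquad\text{and so}\qquad\rho_n=E_nR_n.\tag{4.1}$$

A prior on continuous distributions has $\kappa_n=n$. A Dirichlet prior with nonatomic parameter of mass $M$ has $\kappa_n=nM/(M+n)$. Under Doss's prior, the chance of a new value after $j$ negative and $n-j$ positive distinct errors is $\frac12[a/(a+j)+a/(a+n-j)]$. By convexity, $\kappa_n\ge nM/(M+n)$ with $M=2a$.

In Theorem 3, $\nu$ is Lebesgue measure. A *rule* is a sequence of symmetric functions $Q_n\ge0$, $n\ge2$, vanishing off $S_n$, with $\int Q_n(x-\theta)\,d\theta=1$ for all $x\in U_n$. In other words, it is any equivariant way of assigning to $\theta$ a density on the range of the data. Given a prior with untied densities, let $d_n(x)$ be the total variation distance (the supremum over sets) between (2.1) and $Q_n(x-\theta)\,d\theta$.

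THEOREM 3. *(i) For every rule and every positive sequence $\lambda_n\to0$, there is a prior with $\kappa_n/\lambda_n\to1$ and*

$$\sup_{x\in U_n}d_n(x)\le(2+o(1))\kappa_n.$$

*(ii) There is a rule with the following property. If a prior with untied densities and all $q_n>0$ satisfies $\bar d_n:=E_nd_n(\xi_1,\dots,\xi_n)\to0$, then $\kappa_n\to0$ and $\bar d_n\ge(2-o(1))\kappa_n$.*

PROOF. (i) Let $\varphi$ be the standard normal density, and put $\gamma_n(x)=\int\prod\varphi(x_i-t)\,dt$. These functions are invariant, $\gamma_1=1$, and $\int\gamma_N(x,z)\,dz=\gamma_n(x)$. Put $s_2=1$, $s_{n+1}=s_n\lambda_n/n$ and $h_N=s_N\gamma_NQ_N$. Then

$$\int h_n(x-\theta)\,d\theta=s_n\gamma_n(x).\tag{4.2}$$

Integrating over the differences of the coordinates gives $\int h_n=s_n$.

Use equal weights in (2.3), so that every weight is at least $1/(2N)$. The mass of $\mu_h$ is at most $\sum s_N(2N)^N/N!<\infty$. Let $\mu$ be $\mu_h$ normalized. Substituting $z-\theta$ for $z$ in (2.4) and using (4.2) gives

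$$\int(Th)_n(x-\theta)\,d\theta\le\beta_ns_n\gamma_n(x),\tag{4.3}$$

where

$$\beta_n=\sum_{d\ge1}\lambda_n\cdots\lambda_{n+d-1}\,\frac{2^d}{d!}\,\frac{(n+d)^d}{n(n+1)\cdots(n+d-1)}.$$

The last fraction is at most $(1+d)^d/d!\le e^d$. The term $d=1$ equals $2\lambda_n(1+1/n)$, and the others sum to $o(\lambda_n)$. So $\beta_n=(2+o(1))\lambda_n$.

By Lemma 1, (4.2) and (4.3), the posterior is a mixture in which the rule has weight at least $1/(1+\beta_n)$. Therefore $d_n\le\beta_n$. Integrating (4.2) and (4.3) over the differences shows that a fixed multiple of $q_n$ lies between $s_n$ and $s_n(1+\beta_n)$. Hence $\kappa_n/\lambda_n\to1$.

(ii) Choose integers $1\le k_n\le n-1$ with $k_{n+1}-k_n\notin\{0,1\}$ for all large $n$. Let the rule be uniform between the order statistics $X_{(k_n)}$ and $X_{(k_n+1)}$. Let $G_n$ be the event that $k_n$ of the first $n$ errors are negative and the other $n-k_n$ are positive. The rule gives $G_n$ probability one, so by the remark after (2.1),

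$$P_n(G_n^c)\le\bar d_n.\tag{4.4}$$

For large $n$ the events $G_n$ and $G_{n+1}$ are disjoint. By (4.1) and (4.4),

$$q_n\bar d_n\ge P(D_n\setminus G_n)\ge E[R_n^{-1};D_{n+1}\setminus G_n]\ge q_{n+1}E_{n+1}[R_n^{-1};G_{n+1}].\tag{4.5}$$

Split $G_{n+1}$ into $G^-$ and $G^+$ according to the sign of $\xi_{n+1}$. On $D_{n+1}$ we have $R_n=R_{n+1}+F\{\xi_{n+1}\}$. Distinct errors of one sign carry total $F$-mass at most $\frac12$, and the first $n+1$ errors are exchangeable under $P_{n+1}$, jointly with $F$. Hence

$$E_{n+1}[R_n;G^\pm]\le\rho_{n+1}+\frac1{2(n+1)}=\frac{\kappa_{n+1}+\frac12}{n+1}.$$

With $u_n=k_{n+1}/(n+1)$, exchangeability also gives $P_{n+1}(G^-)=u_nP_{n+1}(G_{n+1})$. By the Cauchy–Schwarz inequality,

$$E_{n+1}[R_n^{-1};G^\pm]\ \ E_{n+1}[R_n;G^\pm]\ge P_{n+1}(G^\pm)^2.$$

Inserting these facts in (4.5) yields

$$\bar d_n\big(\kappa_{n+1}+\tfrac12\big)\ge\kappa_n(1-\bar d_{n+1})^2\big[u_n^2+(1-u_n)^2\big].\tag{4.6}$$

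Suppose that $\bar d_n\to0$. The bracket is at least $\frac12$. Fix a large $n$ and put $t=3\sup_{j\ge n}\bar d_j<1$. Then (4.6) gives $\kappa_j\le t(\kappa_{j+1}+\frac12)$ for all $j\ge n$. Iterating, and using $\kappa_j\le j$, we find $\kappa_n\le t/(2-2t)$. Thus $\kappa_n\to0$.

Now take $k_n=1$ for even $n$ and $k_n=3$ for odd $n\ge5$. Then $u_n\to0$, and (4.6) gives $\bar d_n\ge(2-o(1))\kappa_n$. □

The proof of (ii) uses the posterior only through (4.4). It therefore applies also when $\nu$ is proper, and then no untied densities are needed. Nor does the obstruction depend on an unreasonable location for $\theta$. The choice $k_n=n/2$ for even $n$ and $k_n=(n+3)/2$ for odd $n\ge5$ keeps $\theta$ within two order statistics of the sample median, and it too forces $\kappa_n\to0$.

The next theorem gives a restriction that holds at every value of $\kappa_n$. Let $K_n$ be the number of observations below $\theta$. Under any continuous $F$, the sign statistic $2K_n-n$ has mean square $n$.

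THEOREM 4. *Let $\mu$ be any prior under which $F(0^-)=F(0)=\frac12$ a.s., and let $q_n>0$. Then*

$$E_n(2K_n-n)^2\ge n\rho_n.\tag{4.7}$$

*Equality holds if $F$ is a.s. continuous. If $F$ is a.s. uniform on a finite set and $n\ge2$, the left side is at most $n/(n-1)$ times the right side.*

PROOF. We must show that

$$\Phi=E[(2K_n-n)^2;D_n]-nP(D_{n+1})\ge0.$$

Since $\Phi$ is linear in $\mu$, we may fix $F$. Take nested finite partitions of the two open half-lines that eventually separate points. The event that the first $n$ errors fall in different cells increases to $D_n$. So we may assume that $F$ has finitely many atoms.

We next equalize the weights by a device of Hoeffding (1956). As a function of the weights, $\Phi$ is affine in each variable. It is symmetric within the negative block and within the positive block, and each block sums to $\frac12$. Among the minimizers choose one with the most zero coordinates. Suppose that it has two unequal positive weights $w,w'$ in one block. In these variables $\Phi=C_0+C_1(w+w')+C_2ww'$, and minimality with $w+w'$ fixed forces $C_2=0$. We can then replace $(w,w')$ by $(0,w+w')$, a contradiction.

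It therefore suffices to treat $J_-$ equal negative atoms and $J_+$ equal positive atoms. If $J_-+J_+<n$, then $\Phi=0$. Otherwise put $u=1/J_-$ and $v=1/J_+$, and assume by symmetry that $u\ge v$. Write $j=K_n$, $k=n-j$ and $W=k-j$. Under $P_n$ the probability of $(j,k)$ is proportional to $a_jb_k$, where

$$a_j=\frac1{j!}\prod_{0\le i<j}(1-iu)_+,\qquad b_k=\frac1{k!}\prod_{0\le i<k}(1-iv)_+.$$

We have $(j+1)a_{j+1}=(1-ju)a_j$ and $(k+1)b_{k+1}=(1-kv)b_k$. A shift of the summation index gives

$$E_n[(W+1)\,j(1-kv)]=E_n[(W-1)\,k(1-ju)],$$

which rearranges to

$$E_nW^2=n-(u+v)E_n(jk)+(u-v)E_n(Wjk).$$

On the other hand $R_n=1-\frac12(ju+kv)$, so by (4.1)

$$n\rho_n=n-\tfrac14n^2(u+v)+\tfrac14n(u-v)E_nW.$$

Subtracting and using $4jk=n^2-W^2$, we obtain

$$4\,(E_nW^2-n\rho_n)=E_n\big[(u+v)W^2+(u-v)W(n^2-n-W^2)\big].\tag{4.8}$$

At $W=n$ and $W=-n$ the integrand equals $2vn^2$ and $2un^2$, and at $W=0$ it vanishes. The other values of $W$ are $\pm s$ with $0<s\le n-2$, and for these $n^2-n-s^2\ge0$. Since $u\ge v$, we have $a_jb_k\ge a_kb_j$ for $j<k$, that is, $P_n(W=s)\ge P_n(W=-s)$. So each pair $\pm s$ contributes a nonnegative amount to (4.8). This proves (4.7).

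If $F$ is continuous, both sides of (4.7) equal $n$. If $F$ is uniform on $N\ge n$ points, then $u=v=2/N$, and (4.8) gives $E_nW^2=n\rho_nN/(N-1)\le n\rho_n\,n/(n-1)$. The last assertion follows by linearity. □

For example, suppose that on every untied sample the posterior mean square of the sign statistic is at most $\tau n$, with $\tau<1$. By (4.7), the prior must predict a tie with probability at least $1-\tau$ after $n$ distinct values. An overconfident pseudoposterior can thus be Bayes on all untied samples, but only for a prior that keeps expecting ties.

## 5. Estimation of quantiles, means and other parameters

Let the sample space $\mathscr X$ and the parameter space $\Theta$ be standard Borel spaces, and let $\lambda$ be a nonatomic probability measure on $\mathscr X$. Let $\mathscr P_\theta$ be the set of distributions whose parameter is $\theta$. A prior now consists of a probability measure $\nu$ on $\Theta$ and a Markov kernel $\mu_\theta$ concentrated on $\mathscr P_\theta$.

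Write $U_n$ for the untied vectors in $\mathscr X^n$, and $m_n(x\mid\theta)$ for the untied density of $\mu_\theta$ with respect to $\lambda^n$. As in (2.1), the posterior on untied samples is proportional to $m_n(X\mid\theta)\,\nu(d\theta)$.

ASSUMPTION B.

(i) There are an integer $n_0$ and a kernel $\theta\mapsto P^0_\theta\in\mathscr P_\theta$ such that each $P_\theta^0$ is supported on fewer than $n_0$ points.

(ii) For $n\ge n_0$, $H_n\subset U_n\times\Theta$ is a set symmetric in $x$. On it are given weights $w_i(x,\theta)$, permuted along with the $x_i$, such that $P_{x,\theta}=\sum w_i(x,\theta)\delta_{x_i}$ belongs to $\mathscr P_\theta$.

(iii) $L_n(x,\theta)$ is symmetric in $x$. There is a symmetric $B_n:U_n\to[1,\infty)$ such that, on $H_n$, $1/B_n(x)\le L_n(x,\theta)\le B_n(x)$ and $w_i(x,\theta)\ge1/B_n(x)$.

For means and quantiles, (i) holds with $P^0_\theta=\delta_\theta$ and $n_0=2$.

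THEOREM 5. *Assume B, and let $0<\varepsilon_n\le\frac12$ be constants. There are a kernel $\mu_\theta$ and positive functions $c_n(x)$ such that, for all $n\ge n_0$,*

$$m_n(x\mid\theta)=c_n(x)L_n(x,\theta)\ \text{ on }H_n,\qquad m_n(x\mid\theta)\le c_n(x)\varepsilon_n/B_n(x)\ \text{ off }H_n.$$

*Given $(X,\theta)\in H_n$, the unknown distribution equals $P_{X,\theta}$ with probability at least $1-\varepsilon_n$.*

PROOF. For symmetric $h_N\ge0$ vanishing off $H_N$, put

$$\mu_{h,\theta}=\sum_{N\ge n_0}\int\frac{h_N(y,\theta)}{N!\prod_iw_i(y,\theta)}\,\delta_{P_{y,\theta}}\,\lambda^N(dy).$$

By the counting argument of Lemma 1, its untied density is $h_n+(Th)_n$, where now

$$(Th)_n(x,\theta)=\sum_{N>n}\frac1{(N-n)!}\int\frac{h_N(x,z,\theta)}{\prod_{i>n}w_i(x,z,\theta)}\,\lambda^{N-n}(dz).$$

Define recursively

$$c_N(y)=2^{-N}B_N(y)^{-N-1}\min\Big\{1,\ \min_x\frac{c_n(x)\varepsilon_n}{B_n(x)}\Big\},$$

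where $x$ runs over the subvectors of $y$ of lengths $n_0\le n<N$. Put $g_N=c_NL_N1_{H_N}$. By B(iii), each integrand in $(Tg)_n$ is at most $2^{-N}c_n(x)\varepsilon_n/B_n(x)$. Hence $(Tg)_n\le c_n\varepsilon_n/B_n$ everywhere, and $(Tg)_n\le\varepsilon_ng_n$ on $H_n$.

Lemma 2 gives $0\le h\le g$ with $h_n+(Th)_n=g_n$ on $H_n$. The mass of $\mu_{h,\theta}$ is at most $\sum2^{-N}\le1$. Obtain $\mu_\theta$ by placing the remaining mass on $P^0_\theta$, which produces no untied samples of size $n\ge n_0$. This proves the two displayed statements.

Given $(X,\theta)\in H_n$, the term $N=n$ has conditional probability $h_n/g_n\ge1-\varepsilon_n$. Under that term the distribution is $P_{X,\theta}$. □

Now let $\mathscr P_\theta=\{P:\int\psi(x,\theta)\,P(dx)=0\}$ for a function $\psi$ with values in $\mathbb R^d$. There may be more equations than parameters. The empirical likelihood ratio (Owen, 1988; Qin and Lawless, 1994) is

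$$\mathrm{EL}_n(x,\theta)=\max\Big\{\prod nw_i:\ w_i\ge0,\ \sum w_i=1,\ \sum w_i\psi(x_i,\theta)=0\Big\},$$

taken to be $0$ when no such weights exist.

COROLLARY 1. *Suppose that this model satisfies B(i), and let $0<\eta_n\le1$. Let $L_n(x,\theta)\ge0$ be any functions symmetric in $x$. There is one kernel $\mu_\theta$ such that, for every $n\ge n_0$ and every untied sample, the marginal likelihood, after division by a factor free of $\theta$, equals $L_n$ on the set*

$$H_n=\{\mathrm{EL}_n\ge\eta_n,\ \ \eta_n\le L_n\le1/\eta_n\}$$

*and is at most $\eta_n$ elsewhere.*

*In particular, let $L_n=\mathrm{EL}_n$. Then the marginal likelihood is exactly the empirical likelihood wherever $\mathrm{EL}_n\ge\eta_n$. For every $\nu$ with $Z=\int\mathrm{EL}_n(X,\theta)\,\nu(d\theta)>\eta_n$, the posterior is within $\eta_n/Z$ of $\mathrm{EL}_n(X,\theta)\,\nu(d\theta)/Z$ in total variation.*

PROOF. Use the maximizing weights. Where $\mathrm{EL}_n>0$ they are unique, by strict concavity of $\sum\log w_i$. They are Borel because their graph is. Since $\prod_{j\ne i}nw_j\le(n/(n-1))^{n-1}\le e$, we have $w_i\ge\eta_n/(en)$ on $H_n$. So Theorem 5 applies with $B_n=en/\eta_n$.

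If $L_n=\mathrm{EL}_n\le1$, then $H_n=\{\mathrm{EL}_n\ge\eta_n\}$. The two likelihoods therefore differ by at most $\eta_n$ everywhere, which gives the last bound. □

The thresholds may be as small as $\eta_n=e^{-n^2}$, or smaller. Other choices of $L_n$ give exponentially tilted empirical likelihood, or the Gibbs posterior for a differentiable convex loss with gradient $\psi$. The thresholds cannot in general be zero. For the mean, $\mathrm{EL}_n$ vanishes outside the range of the data, whereas the analogue of (2.2) makes $m_n$ positive there if $\lambda$ has full support.

The mechanism is easiest to see in an explicit prior that is nearly exact. Given $\theta$, draw $N\ge n_0$ with probabilities $\pi_N>0$, draw $N$ points from $\lambda$, and give them their empirical likelihood weights (use $P^0_\theta$ if $\mathrm{EL}_N=0$). Any $n$ weights have product at most $n^{-n}$. Counting ordered selections as before gives

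$$0\le\frac{n^n\,m_n(x\mid\theta)}{n!\,\pi_n}-\mathrm{EL}_n(x,\theta)\le\sum_{N>n}\binom Nn\frac{\pi_N}{\pi_n}$$

for all $\theta$ and all untied $x$. The right side is as small as we please if $\pi_N$ decreases fast enough.

We return finally to the median. At every continuous distribution, the interval $(X_{(j)},X_{(k)})$ covers the median with probability $\sum_{i=j}^{k-1}\binom ni2^{-n}$.

COROLLARY 2. *Let $\nu$ be a probability measure on $\mathbb R$ with a positive density, and let $0<\varepsilon_n\le\frac12$. There is a proper prior under which $\theta\sim\nu$ is a median of the sampling distribution and, for all $n$, almost all untied samples and all $2\le j<k\le n-1$,*

$$\Big|\,\nu\big((X_{(j)},X_{(k)})\mid X\big)-\sum_{i=j}^{k-1}\binom ni2^{-n}\Big|\le\varepsilon_n.$$

PROOF. Let $\lambda$ be standard normal and $P^0_\theta=\delta_\theta$. Let $H_n=\{(x,\theta):x-\theta\in S_n\}$, with the equal weights of Section 2.2. Let $p_{n,1},\dots,p_{n,n-1}$ be the binomial $(n,\frac12)$ probabilities after the masses at $0$ and $n$ are moved to $1$ and $n-1$. On the gap $I_i=(x_{(i)},x_{(i+1)})$ put $L_n(x,\theta)=p_{n,i}/\nu(I_i)$.

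For each $x$, $L_n$ takes finitely many positive values on $H_n$, so B holds. Its $\nu$-integral over the gaps is $1$. By Theorem 5, the posterior gives the gaps probabilities proportional to $p_{n,i}$, and gives the rest of the line probability at most $\varepsilon_n$. □
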